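\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{Remark}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{Secrecy Capacity of Stable Minimum Storage Cooperative Regenerating Codes from a Single Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the secrecy capacity theorem of Huang, Parampalli and Xian for stable minimum storage cooperative regenerating (MSCR) codes with exact repair. The eavesdropper reads $l_1$ nodes and sees all repair downloads of $l_2$ further nodes, where $l_1+l_2<k$. The proof rests on one inequality, which counts the symbols entering a part of a repair group. Applied to a single node, it identifies what the eavesdropper knows. Applied to the $l_2$ observed nodes together, it gives the capacity $(k-l_1-l_2)(\alpha-l_2\beta)$ whenever $l_2$ is at most the size $t$ of a repair group.

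This one condition covers both cases of the original theorem, and also the case $t>k$, $d>k$ that it left out. Linearity is not assumed. We also verify that precoding with perfect secrecy attains the capacity for linear codes and approaches it for all codes.
\end{abstract}

\section{INTRODUCTION}

A distributed storage system (DSS) protects a file against node failures by storing it redundantly and rebuilding lost nodes from surviving ones. The traffic needed for rebuilding can reveal more about the file than the rebuilt node does. This paper concerns the exact size of that leakage.

\subsection{Regenerating Codes}

In a regenerating code \cite{Dimakis}, each of $n$ nodes holds $\alpha$ symbols of an encoded file of size $B$, and any $k$ nodes suffice to decode. A lost node is rebuilt from $\beta$ symbols supplied by each of $d$ helpers. Minimum storage regenerating (MSR) codes have $B=k\alpha$ and the least possible $\beta$.

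\subsection{Cooperative Regenerating Codes}

Cooperative regenerating codes \cite{Hu} rebuild $t$ nodes at once. After contacting the helpers, each new node sends $\beta'$ symbols to each of the other new nodes. The cut-set bounds of \cite{Kermarrec,Shum} place MSCR codes at
\begin{equation}\label{point}
B=k\alpha,\qquad \alpha=(d+t-k)\beta,\qquad \beta'=\beta .
\end{equation}
Constructions with exact repair can be found in \cite{Shum,YeBarg,Zhang}.

\subsection{Secrecy Concerns in DSSs}

{\bf Related work (secure regenerating codes):} Secrecy under repair was studied in \cite{Pawar}, and the $\{l_1,l_2\}$-eavesdropper comes from \cite{SRK}. For MSR codes, Huang, Parampalli and Xian \cite{HPX-MSR} reduced the leakage to the entropy of the repair data leaving one helper. Their method of extracting entropy identities from a tight cut-set bound follows \cite{SRKR}, and it is used for centralized repair of several nodes in \cite{Zorgui}.

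\medskip\noindent
{\bf Related work (secure cooperative regenerating codes):} Koyluoglu, Rawat and Vishwanath \cite{KRV} gave bounds and constructions for cooperative repair. Huang, Parampalli and Xian \cite{HPX} pointed out that an observed node may take part in many different repairs, and introduced \emph{stable} MSCR codes to control the resulting leakage. Their Theorem~1 expresses the secrecy capacity of a stable code through a single helper. Their Theorem~2 evaluates it as $(k-l_1-l_2)(\alpha-l_2\beta)$ for $l_1+l_2<k$, provided that
\begin{equation}\label{old}
l_2\le t\le k,\qquad\text{or}\qquad t>k\ \text{ and }\ d=k .
\end{equation}
Their proof (Lemmas~2--5 and Remark~5 of \cite{HPX}) runs one telescoping argument for a whole repair group and another for a single node. The first requires $t\le k$, so the second case of (\ref{old}) needs its own argument. We know of no later simplification.

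\medskip\noindent
{\bf Contributions:} We prove both theorems from one displayed inequality, (\ref{key}) below. The idea is to cut around an arbitrary \emph{part} of a repair group, and to count helpers and cooperating nodes alike. We can then cut around exactly the observed nodes. There are always fewer than $k$ of them, so $t$ never has to be compared with $k$. This removes both telescoping arguments and the case distinction, and it weakens (\ref{old}) to $l_2\le t$.

The cut itself occurs in the bandwidth bounds of \cite{Kermarrec} and \cite[Theorem~1]{Shum}. The description of the eavesdropper's knowledge, and the exchange of two nodes in the proof of Theorem~\ref{thm1}, are ideas of \cite{HPX-MSR,HPX}. We assume no result from these papers.

\subsection{Organization}

Section~2 fixes the model. The entire proof of the two capacity formulas is in Sections~3, 4.1 and~4.2. Section~4.3 is independent of that proof and shows that the capacity is the optimal secure storage rate. Section~5 concludes.

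\section{PRELIMINARIES}

The model is that of \cite{HPX}. Entropies are taken to base $q$, and the parameters are positive integers satisfying (\ref{point}), $n\ge k$ and $n\ge d+t$.

\medskip\noindent
{\bf A. \emph{Repair Terminology}:} A \emph{repair} is a pair $(C,D)$ of disjoint subsets of $[1,n]$ with $|C|=t$ and $|D|=d$. We call $C$ the repair group and $D$ the helper set. The code must support every such pair.

\medskip\noindent
{\bf B. \emph{Parameter Notations}:} The file $X$ is uniform on $\mathbb F_q^B$, and node $i$ stores a function $W_i\in\mathbb F_q^\alpha$ of $X$. In a repair $(C,D)$, node $i\in C$ receives
\begin{itemize}
\item from each $j\in D$, the \emph{repair data} $S_j^i\in\mathbb F_q^\beta$, a function of $W_j$;
\item from each $j\in C\setminus\{i\}$, the \emph{exchanging data} $\underline S_j^i\in\mathbb F_q^\beta$, a function of the repair data received by $j$.
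\end{itemize}
These messages are the \emph{downloads} of $i$, and they determine $W_i$. Sets used as indices denote tuples, so $W_A=(W_j)_{j\in A}$ and $S_A^I=(S_j^i)_{j\in A,\,i\in I}$.

Any $k$ nodes determine $X$. Since they hold only $k\alpha=H(X)$ symbols,
\begin{equation}\label{mds}
\text{the contents of any $k$ nodes are independent, each of entropy $\alpha$.}
\end{equation}
In any repair $W_D$ determines $W_C$, so (\ref{mds}) forces $d\ge k$. In particular $n>k$.

\medskip\noindent
{\bf C. \emph{Eavesdropping Model}:} Let $E$ and $F$ be disjoint sets of $l_1$ and $l_2$ nodes, with $l_1+l_2<k$. Write $\tilde S^i$ for the downloads of $i$ in all repairs $(C,D)$ with $i\in C$. The eavesdropper's \emph{view} is $Z=(W_E,\tilde S^F)$, and the \emph{secrecy capacity} against $(E,F)$ is
\begin{equation}\label{cap}
B^{(s)}=H(X\mid Z)=k\alpha-H(Z).
\end{equation}
This is the quantity computed in \cite{HPX}. Its interpretation as a secure file size is proved in Section~4.3.

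\medskip\noindent
{\bf D. \emph{Security Consideration}:} The theorems concern the following class of codes.

\begin{definition}[Stable MSCR Code \cite{HPX}]
An MSCR code is stable if, for all $i\ne j$, the message $S_j^i$ is the same in every repair with $i\in C$ and $j\in D$. The exchanging data may depend on the repair.
\end{definition}

\section{INFORMATION THEORETIC FEATURES OF MSCR CODES}

\subsection{A Property of General MSCR Codes}

\begin{lemma}\label{cut}
Fix a repair $(C,D)$ of an MSCR code, and sets $I\subseteq C$ and $A\subseteq D$ with $|I|+|A|=k$. Let $Y$ list the messages that the nodes of $I$ receive from nodes outside $I\cup A$. Then
\begin{enumerate}
\item[(a)] $Y$ is a function of $(W_I,S_A^I)$;
\item[(b)] the messages in $Y$ are independent, each of entropy $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Exactly $d+t-k$ nodes of $C\cup D$ lie outside $I\cup A$, and each sends $\beta$ symbols to each node of $I$. So $Y$ consists of $|I|\alpha$ symbols.

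The pair $(Y,S_A^I)$ contains all repair data of $I$, and hence determines the data exchanged within $I$. It therefore determines all downloads of $I$, and so $W_I$. Also, $S_A^I$ is independent of $W_I$ by (\ref{mds}). Thus
\begin{equation}\label{key}
|I|\alpha\ \ge\ H(Y)\ \ge\ H(Y\mid S_A^I)=H(W_I,Y\mid S_A^I)=|I|\alpha+H(Y\mid W_I,S_A^I).
\end{equation}
The last term must vanish, which is (a). Moreover $H(Y)=|I|\alpha$, so $Y$ is uniform, which gives (b). \qed
\end{proof}

\subsection{A Property of Stable MSCR Codes}

\begin{lemma}\label{view}
In a stable MSCR code, let $A$ be any set of $k-1$ nodes and let $i\notin A$. Then $\tilde S^i$ and $(W_i,S_A^i)$ determine each other.
\end{lemma}

\begin{proof}
The tuple $\tilde S^i$ contains $S_A^i$ and determines $W_i$. Conversely, let $j\notin A\cup\{i\}$. Since $k\le d\le n-t$, some repair has $i\in C$ and $A\cup\{j\}\subseteq D$. By Lemma~\ref{cut}(a) with $I=\{i\}$, the pair $(W_i,S_A^i)$ determines $S_j^i$. By stability, it thus determines the repair data of $i$ in every repair. Now apply Lemma~\ref{cut}(a) to an arbitrary repair of $i$, with any $k-1$ of its helpers, to obtain the exchanging data as well. \qed
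\end{proof}

\section{MAIN RESULTS ON SECRECY CAPACITY}

\subsection{Expression through One Helper}

\begin{theorem}[{\cite[Theorem~1]{HPX}}]\label{thm1}
For a stable MSCR code with $l_1+l_2<k$, and every node $g\notin E\cup F$,
\[
B^{(s)}=(k-l_1-l_2)\bigl(\alpha-H(S_g^F)\bigr).
\]
\end{theorem}

\begin{proof}
Take any set $G$ of $k-l_1-l_2$ nodes outside $E\cup F$. Apply Lemma~\ref{view} to each $i\in F$, with $A=(E\cup F\cup G)\setminus\{i\}$. Repair data sent from $E\cup F$ is a function of $W_{E\cup F}$, so $Z$ and $(W_{E\cup F},S_G^F)$ determine each other. Each $S_g^F$ is a function of $W_g$, so (\ref{mds}) and (\ref{cap}) give
\[
B^{(s)}=\sum_{g\in G}\bigl(\alpha-H(S_g^F)\bigr).
\]
The left side does not depend on $G$. Given distinct $g,g'\notin E\cup F$, we can choose $G$ containing $g$ but not $g'$, because $n>k$. Replacing $g$ by $g'$ shows that $H(S_g^F)=H(S_{g'}^F)$. So all the terms are equal. \qed
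\end{proof}

\subsection{Value of the Secrecy Capacity}

\begin{theorem}\label{thm2}
For a stable MSCR code with $l_1+l_2<k$ and $l_2\le t$,
\[
B^{(s)}=(k-l_1-l_2)(\alpha-l_2\beta).
\]
\end{theorem}

\begin{proof}
Fix $g\notin E\cup F$. By Theorem~\ref{thm1} it suffices to show that $H(S_g^F)=l_2\beta$, and we may assume $l_2\ge1$. Choose a repair with $F\subseteq C$ and $g\in D$, and a set $A\subseteq D\setminus\{g\}$ of size $k-l_2\le d-1$. In Lemma~\ref{cut} with $I=F$, the tuple $S_g^F$ consists of $l_2$ of the messages in $Y$. Part (b) gives the claim. \qed
\end{proof}

\begin{rem}
Both cases of (\ref{old}) imply $l_2\le t$, the second because $l_2<k<t$. So Theorem~\ref{thm2} contains \cite[Theorem~2]{HPX}. It also covers $t>k$ with $d>k$.
\end{rem}

\begin{rem}
If $d=k$ and $l_2\ge t$, the proof applied to $t$ nodes of $F$ gives $H(S_g^F)\ge t\beta=\alpha$. Hence every stable MSCR code with $d=k$ has
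\[
B^{(s)}=(k-l_1-l_2)\max\{t-l_2,0\}\,\beta .
\]
This includes the calculation made for one code in \cite[Section~5.3]{HPX}, and shows that the condition $l_2\le t$ cannot simply be dropped.
\end{rem}

\subsection{Attaining the Secrecy Capacity}

In \cite{HPX}, the quantity (\ref{cap}) is identified with a secure file size by citing rank-metric precoding, a method for linear codes. For completeness we prove the identification directly, and include nonlinear codes.

Fix a family of $J\ge1$ pairs $(E,F)$, for example one pair or all pairs of the given sizes. Let $R$ be the minimum of $B^{(s)}$ over the family. A \emph{precoder} maps a uniform secret $M$, using randomness, to files $X_1,\dots,X_N$ that together determine $M$. Each file is uniform on $\mathbb F_q^B$, as the model requires, and is stored with the code. The precoder is \emph{secure} if, for each pair in the family, $M$ is independent of the sequence of views $(Z_1,\dots,Z_N)$. Its \emph{rate} is $H(M)/N$.

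\begin{proposition}\label{oper}
For any MSCR code, the supremum of the rates of secure precoders is $R$. It is attained if the code is linear, that is, if all stored and transmitted symbols are $\mathbb F_q$-linear in the file.
\end{proposition}

\begin{proof}
\textbf{1. Upper bound.} For a pair attaining the minimum $R$,
\[
H(M)=H(M\mid Z_1,\dots,Z_N)\le\sum_{s=1}^N H(X_s\mid Z_s)=NR .
\]

\textbf{2. Linear codes.} We use the greedy choice of secure network coding \cite{CaiYeung}. Take $q^N>J$ and regard $N$ independent uniform files as one uniform vector $x\in L^B$, where $L=\mathbb F_{q^N}$. Each view sequence is $Vx$ for a matrix $V$ over $\mathbb F_q$ of rank $H(Z)\le B-R$. Choose $u_1,\dots,u_R\in L^B$ in turn so that, for every $V$, each $u_a$ lies outside the $L$-span of $u_1,\dots,u_{a-1}$ and the rows of $V$. This is possible because $J$ proper subspaces contain at most $J|L|^{B-1}<|L|^B$ vectors. Then $M=(u_a\cdot x)_{a=1}^R$ is uniform on $L^R$ and independent of each $Vx$. Drawing $x$ conditionally on $M$ gives a secure precoder of rate $R$.

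\textbf{3. Nonlinear codes.} Only this part needs outside results. Tverberg's theorem \cite{Tverberg} states that any list of more than $(r-1)(\Delta+1)$ points of $\mathbb R^\Delta$, repetitions allowed, splits into $r$ parts whose convex hulls share a point. Its use for hiding a message appears in \cite{KLV} for quantum codes and in \cite[Section~4.2]{Duality} for secret sharing. We also use that, over a fixed alphabet, the number of length-$N$ sequences with a given empirical distribution $P$ is $q^{NH(P)-O(\log N)}$ \cite[Theorem~11.1.3]{CT}.

Let $N$ be a multiple of $q^B$. Among the sequences of $N$ files in which all files occur equally often, keep one from each class under cyclic shifts. The resulting set $T$ has size $q^{NB-O(\log N)}$. For each pair, the view sequence of any $x\in T$ has the law of $Z$ as its empirical distribution, so it takes at most $q^{N(B-R)+O(\log N)}$ values.

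Map $x$ to the concatenated indicator vectors of its $J$ view sequences. This is a point of $\mathbb R^\Delta$ with $\Delta\le Jq^{N(B-R)+O(\log N)}$. Apply Tverberg's theorem with
\[
r=\lceil |T|/(\Delta+1)\rceil\ge q^{NR-O(\log N)} .
\]
The convex weights of the common point are $r$ distributions with disjoint supports in $T$, and each view sequence has the same law under all of them.

To encode $M\in[1,r]$, draw $x$ from the $M$th distribution and apply an independent uniform cyclic shift. Every $X_s$ is then uniform, and the cyclic class determines $M$. Each view sequence is shifted along with $x$, so it remains independent of $M$. The rate is at least $R-O((\log N)/N)$. \qed
\end{proof}

\section{CONCLUSION}

At the MSCR point, the symbols crossing the cut of Lemma~\ref{cut} are exactly as many as the symbols to be rebuilt. For stable codes, this count gives the expression of secrecy capacity through one helper for all $l_1+l_2<k$, and its value whenever also $l_2\le t$. When $l_2>t$ and $d>k$, the observed nodes do not fit into one repair group. Theorem~\ref{thm1} still holds there, but we do not evaluate $H(S_g^F)$.

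\end{document}
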